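# Sharp Gradient Accuracy Conditions for the Local and Superlinear Convergence of the BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The unit-step BFGS method is studied near a smooth nondegenerate minimizer, for example a regular root of $F$ when $f=\frac12\|F\|^2$. The $k$-th gradient may carry any relative error up to $\delta\epsilon_k$, where $\{\epsilon_k\}$ is nonincreasing and $\delta$ is small. In every dimension $n\ge2$, local Q-superlinear convergence is guaranteed if and only if $\sum\epsilon_k^3<\infty$, and local convergence is guaranteed if and only if $\epsilon_k\sum_{j\le k}\epsilon_j^3$ is bounded. For $\epsilon_k=(k+1)^{-p}$ these conditions read $p>1/3$ and $p\ge1/4$. The same analysis shows that convergent runs of the finite-difference method of Zhou and Zhang stay superlinear with much longer difference intervals. It also shows that, for exact gradients and a Wolfe search that tries the unit step first, a Hessian modulus of continuity $|\ln t|^{-\gamma}$ makes all convergent runs Q-superlinear exactly when $\gamma>1/3$.

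**Key words:** *nonlinear equations, BFGS, inexact gradient, bounded deterioration, superlinear convergence*

**Mathematics Subject Classification:** *65K05, 90C53, 65H10*

## 1 Introduction

Suppose that $F:R^n\to R^n$ has a root $x^*$ near which its Jacobian $J$ is nonsingular and Lipschitz continuous. The root can be computed by applying the BFGS method to

$$f(x)=\tfrac12\|F(x)\|^2,\tag{1.1}$$

with $\nabla f(x_k)$ replaced by an estimate $g_k$. Zhou and Zhang [13] obtain superlinear convergence from forward differences with an interval proportional to $\|F(x_k)\|^2$. They also write down the interval proportional to $\|F(x_k)\|$, and set it aside as less accurate. An intermediate interval $\epsilon_k\|F(x_k)\|$ produces a relative gradient error $O(\epsilon_k)$. This raises the question of how slowly $\epsilon_k$ may decrease when all that is known is

$$\|g_k-\nabla f(x_k)\|\le\delta\epsilon_k\|\nabla f(x_k)\|.\tag{1.2}$$

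For Newton's method the answer is classical [4]: a small constant relative error preserves local convergence, and $\epsilon_k\to0$ gives a superlinear rate. In BFGS the errors also enter the matrices, where they can accumulate. The standard theory [1, 2, 5] controls this by requiring the relative errors in the secant pairs to be summable, and [13] follows that route. A second-order expansion of the potential of Byrd and Nocedal [2] weakens the requirement to square summability; compare the identity in [9, proof of Lemma 2].

Several related results are known. Griewank [8] proved R-superlinear convergence for exact gradients that are only strictly differentiable at the solution. Choi and Kelley [3] proved superlinear convergence with difference gradients when the noise decays quickly. Dennis and Walker [6] and Xie, Byrd and Nocedal [12] studied the accuracy attainable under persistent errors. We know of no earlier condition on the errors that is both necessary and sufficient.

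This paper gives two such conditions for the unit-step method. Let $n\ge2$ and let $\{\epsilon_k\}$ be positive and nonincreasing. Call a property *guaranteed* if, for each problem and each positive definite $B_0$, there is a $\delta>0$ such that all runs with (1.2) and $\|x_0-x^*\|\le\delta$ have it. Then convergence is guaranteed if and only if

$$\sup_k\ \epsilon_k\sum_{j=0}^k\epsilon_j^3<\infty,\tag{1.3}$$

and Q-superlinear convergence is guaranteed if and only if

$$\sum_{k=0}^\infty\epsilon_k^3<\infty.\tag{1.4}$$

Both conditions are necessary even for linear $F$ with $B_0$ equal to the exact Hessian. In particular, no constant level of relative error is safe, however small.

The cube comes from a feedback in the method. After a unit step, the residual of the secant equation is the next gradient. An error that damages the matrix therefore points the next step at the damaged direction, and the next update repairs most of the damage.

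Section 2 turns this observation into an estimate for a new potential function. Section 3 proves sufficiency and treats line searches. Section 4 proves necessity. We write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $q_k=\|x_{k+1}-x^*\|/\|x_k-x^*\|$. The vectors $e_i$ are the coordinate vectors, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2 Algorithm and a Cubic Estimate

For a symmetric positive definite (SPD) matrix $B$ and vectors with $y^Ts>0$, put

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.$$

The matrix $B_+=U(B,s,y)$ is SPD and satisfies $B_+s=y$ and

$$\det B_+=\frac{y^Ts}{s^TBs}\det B,\qquad B_+^{-1}=VB^{-1}V^T+\frac{ss^T}{y^Ts},\quad V=I-\frac{sy^T}{y^Ts}.\tag{2.1}$$

**Algorithm 2.1**

**Step 0.** Take $x_0$, an SPD matrix $B_0$, $\delta>0$ and numbers $1\ge\epsilon_0\ge\epsilon_1\ge\dots>0$. Obtain any $g_0$ satisfying (1.2). Set $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise set $x_{k+1}=x_k-B_k^{-1}g_k$.

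**Step 2.** Obtain any $g_{k+1}$ satisfying (1.2). Set $y_k=g_{k+1}-g_k$ and $B_{k+1}=U(B_k,s_k,y_k)$.

**Step 3.** Increase $k$ by one and return to Step 1.

**Remark 2.1**

(i) A run is *well defined* if $y_k^Ts_k>0$ at every step. The feedback mentioned above is the identity

$$B_ks_k-y_k=-g_{k+1}=B_{k+1}s_{k+1}.\tag{2.2}$$

(ii) Let $A$ be the Hessian at $x^*$. The substitutions $x\mapsto A^{1/2}(x-x^*)$, $g\mapsto A^{-1/2}g$, $B\mapsto A^{-1/2}BA^{-1/2}$ preserve the iteration. They change relative errors and the ratios $q_k$ by bounded factors. All proofs therefore take $A=I$ and $x^*=0$.

For $\lambda>0$ define

$$\psi(\lambda)=\lambda-1-\ln\lambda,\qquad \chi(\lambda)=\frac{|\lambda-1|}{\lambda+1},\qquad \varphi(\lambda)=\int_1^\lambda\chi(t)\psi'(t)\,dt .$$

Up to a constant, $\operatorname{tr}\psi(B)$ is the potential of [2]. We use instead

$$\Phi(B)=\operatorname{tr}\varphi(B).$$

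The function $\varphi$ is nonnegative and has order $|\lambda-1|^3$ near $1$. It is asymptotic to $\psi$ at $0$ and at $\infty$. Hence a bound on $\Phi(B)$ bounds $B^{-1}$, and $\|B\|\le C(1+\Phi(B))$. The spectral theorem gives

$$\varphi'(B)B=\chi(B)(B-I),\qquad\|\chi(B)\|\le1,\qquad\|\chi(B)Bs\|\le\|Bs-s\|.\tag{2.3}$$

We also put $\theta(t)=\ln(1+t^3)$. In the next two lemmas, $c$, $c_0$ and $C$ are positive constants depending only on $n$.

The first lemma measures the progress made by an update without error. Its proof combines Fletcher's eigenvalue monotonicity [7] (see also [9, Lemma 3]) with a logarithmic bound of the kind used in [11].

**Lemma 2.1.** *Let $B$ be SPD, $s\ne0$, $\hat B=U(B,s,s)$ and $\zeta=\|Bs-s\|/\|Bs\|$. Then $\Phi(B)-\Phi(\hat B)\ge c_0\theta(\zeta)$.*

*Proof.* Take $\|s\|=1$. Put $b=s^TBs$, $a=\|Bs\|^2/b$ and $T=a/b-1\ge0$. Taking traces and determinants gives

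$$\Delta:=\operatorname{tr}\psi(B)-\operatorname{tr}\psi(\hat B)=a-1-\ln b=\psi(a)+\ln(1+T).$$

Moreover, $\zeta^2=(1-1/a)^2+T/a^2$ and $1/a^2\le2(1+(1-1/a)^2)$. Therefore

$$1+\zeta^2\le\big(1+(1-1/a)^2\big)(1+T)^2 .$$

The quotient $\ln(1+(1-1/a)^2)/\psi(a)$ has finite limits at $0$, $1$ and $\infty$, so it is bounded. Thus $\Delta\ge c\ln(1+\zeta^2)$.

By (2.1), $\hat B^{-1}=PB^{-1}P+ss^T$ with $P=I-ss^T$. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $B^{-1}$. By Cauchy interlacing, those of $\hat B^{-1}$ are $1$ and numbers $\nu_i\in[\mu_i,\mu_{i+1}]$, $i<n$. Pair $\nu_i$ with $\mu_i$ if $\nu_i<1$, and with $\mu_{i+1}$ otherwise. Pair $1$ with the remaining $\mu_i$.

After inversion, each eigenvalue $\hat\lambda$ of $\hat B$ lies between its partner $\lambda$ and $1$. So $\varphi(\lambda)\ge\varphi(\hat\lambda)$ for every pair, and $\psi(\lambda)-\psi(\hat\lambda)\ge\Delta/n$ for at least one. Since $d\varphi=\chi\,d\psi$ and $\chi\ge c\min\{\sqrt\psi,1\}$, that pair gives

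$$\Phi(B)-\Phi(\hat B)\ge c\int_0^{\Delta/n}\min\{\sqrt t,1\}\,dt\ge c'\min\{\Delta^{3/2},\Delta\}\ge c_0\theta(\zeta).\qquad\square$$

The second lemma describes the effect of an error $v$ in the secant pair. Fix an SPD matrix $B$ and a unit vector $s$. For $1+s^Tv>0$ set

$$B(v)=U(B,s,s+v),\qquad X(v)=\chi(B(v)),\qquad h(v)=\Phi(B(v))-\Phi(B(0)).$$

**Lemma 2.2.** *We have $h(v)\ge c_0\theta(\|v\|/\|s+v\|)$. If $\|v\|\le1/2$, then*

$$\|X(v)-X(0)\|\le C\|v\|,\qquad\|\nabla h(v)-2X(0)v\|\le C\|v\|^2,\qquad h(v)\le C\|v\|^2.\tag{2.4}$$

*Proof.* Since $B(v)s=s+v$, we have $U(B(v),s,s)=B(0)$. The first claim is thus Lemma 2.1 applied to $B(v)$.

Let $y=s+v$ and $\sigma=y^Ts$. For $\|v\|\le1/2$, the matrix $B(v)-B(0)=yy^T/\sigma-ss^T$ is $O(\|v\|)$, uniformly in $B$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm with the same constant, as one sees by writing the difference in the two eigenbases. Applied to $\chi$, this gives the first bound in (2.4).

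By (2.3), $\varphi'(B(v))y=X(v)v$. Differentiating $h$ therefore gives

$$\nabla h(v)=\frac{2X(v)v}{\sigma}-\frac{y^TX(v)v}{\sigma^2}\,s .$$

Here $\|X(v)y\|\le\|v\|$ by (2.3), and $|\sigma-1|\le\|v\|$. The second bound follows. Integrating it gives the third. $\square$

We can now state the main estimate. Consider SPD matrices $B_0,\dots,B_N$ and nonzero vectors $s_0,\dots,s_N$, with $B_{k+1}=U(B_k,s_k,y_k)$. Put

$$\zeta_k=\frac{\|B_ks_k-s_k\|}{\|B_ks_k\|},\qquad r_k=B_ks_k-y_k .$$

Fix $\zeta_*\in(0,1/8]$ and let $K=\{k<N:\zeta_k\le\zeta_*\}$.

**Theorem 2.3.** *There are $\bar\omega\in(0,1/8]$ and $C>0$, depending only on $n$ and $\zeta_*$, with the following property. Suppose that $\|y_k-s_k\|\le\omega_k\|s_k\|$ with $\omega_k\le\bar\omega$ for all $k<N$, and that*

$$\operatorname{dist}\big(r_k,\ \operatorname{span}\{B_{k+1}s_{k+1}\}\big)\le\omega_k\|r_k\|\quad\text{for }k\in K.\tag{2.5}$$

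*Then*

$$\Phi(B_N)+\sum_{k=0}^N\theta(\zeta_k)\le C\Big(\Phi(B_0)+\sum_{k\in K}\omega_k^3\Big).\tag{2.6}$$

*Proof.* Fix $k<N$ and scale $(s_k,y_k)$ so that $s=s_k$ is a unit vector. Use Lemma 2.2 with $B=B_k$, and write

$$z=B_ks-s,\qquad w=y_k-s,\qquad r=z-w,\qquad\rho=\|r\|,\qquad\omega=\omega_k.$$

Then $B_k=B(z)$ and $B_{k+1}=B(w)$, so $\Phi(B_{k+1})-\Phi(B_k)=h(w)-h(z)$.

If $k\notin K$ and $\bar\omega$ is small enough, Lemma 2.2 gives

$$h(w)-h(z)\le C\bar\omega^2-c_0\theta(\zeta_k)\le-\tfrac12c_0\theta(\zeta_k).\tag{2.7}$$

Now let $k\in K$. Then $\|z\|\le1/7$ and $\rho+\omega\le1/2$. Consequently $h(r)\ge c\rho^3$ and $\zeta_k\le2(\rho+\omega)$. By (2.4),

$$
\begin{aligned}
|h(z)-h(r)-h(w)|&=\Big|\int_0^1w^T\big(\nabla h(r+tw)-\nabla h(tw)\big)\,dt\Big|\\
&\le2\omega\|X(w)r\|+C\omega(\rho+\omega)^2 .
\end{aligned}
$$

Note that $X(w)=\chi(B_{k+1})$. Split $r$ into its orthogonal projection on $B_{k+1}s_{k+1}$ and a remainder. Then (2.3) and (2.5) give

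$$\|X(w)r\|\le\big(\min\{\zeta_{k+1},1\}+\omega\big)\rho .$$

It follows that

$$h(w)-h(z)\le-c\rho^3+2\omega\rho\min\{\zeta_{k+1},1\}+C\omega(\rho+\omega)^2.\tag{2.8}$$

We have $\theta(\zeta_k)\le32(\rho^3+\omega^3)$ and $\min\{t,1\}^3\le2\theta(t)$. Every positive term in (2.8) contains the factor $\omega$. Young's inequality and (2.7) therefore show that, for a sufficiently small $c_1\in(0,c_0/4]$ and all $k<N$,

$$\Phi(B_{k+1})-\Phi(B_k)\le-2c_1\theta(\zeta_k)+c_1\theta(\zeta_{k+1})+C\omega_k^3\,\mathbf 1_{k\in K}.$$

Sum these inequalities. Lemma 2.1 gives $2c_1\theta(\zeta_N)\le\frac12\Phi(B_N)$, so

$$\tfrac12\Phi(B_N)+c_1\sum_{k=0}^N\theta(\zeta_k)\le\Phi(B_0)+C\sum_{k\in K}\omega_k^3.\qquad\square$$

## 3 Local and Superlinear Convergence

We begin with Algorithm 2.1, under the following hypothesis.

**Assumption 3.1** The function $f$ is differentiable near $x^*$, and $\nabla f(x)=A(x-x^*)+O(\|x-x^*\|^2)$ for an SPD matrix $A$.

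This holds for (1.1) with $A=J(x^*)^TJ(x^*)$. It also holds at any minimizer where the Hessian is positive definite and locally Lipschitz, including such minimizers of least squares problems with nonzero residual.

**Theorem 3.1.** *Let Assumption 3.1 and (1.3) hold, and let $B_0$ be any SPD matrix. There are $\delta>0$ and $M>0$ such that every run of Algorithm 2.1 with $\|x_0-x^*\|\le\delta$ is well defined, can stop only at $x^*$, and satisfies*

$$\|x_k-x^*\|\le(Mk^{-1/4})^k\|x_0-x^*\|,\qquad k\ge1.\tag{3.1}$$

*If (1.4) holds, then in addition $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded and $\sum q_k^3<\infty$. In particular, the convergence is then Q-superlinear.*

*Proof.* In normalized coordinates there is an $L\ge1$, independent of $\delta$, such that $\|x_0\|\le L\delta$ and

$$\|g_k-x_k\|\le L(\delta\epsilon_k+\|x_k\|)\|x_k\|\quad\text{whenever }\|x_k\|\le1/L.$$

Put

$$\tau_k=L\delta\epsilon_k+\sqrt\delta\,2^{-k},\qquad S_k=\Phi(B_0)+\sum_{j\le k}\tau_j^3.$$

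By (1.3) and the bound $2^{-k}(k+1)\le1$,

$$\sup_k\tau_k(1+S_k)\to0\quad\text{as }\delta\to0.\tag{3.2}$$

Take $\zeta_*=1/8$ and $\omega_k=\|y_k-s_k\|/\|s_k\|$. We prove by induction on $N$ that, for one sufficiently small $\delta$,

$$L\|x_k\|\le\sqrt\delta\,2^{-k}\quad(k\le N),\qquad\omega_k\le\bar\omega\quad(k<N).\tag{3.3}$$

The second inequality ensures $y_k^Ts_k>0$. The case $N=0$ is clear.

Assume (3.3). Then $\|g_k-x_k\|\le\tau_k\|x_k\|\le\frac12\|x_k\|$ for $k\le N$. If $g_N=0$, then $x_N=0$ and the run ends, so suppose $g_N\neq0$. For $k<N$,

$$\|y_k-s_k\|\le\tau_k(2\|x_k\|+\|s_k\|)\le\tau_k(4\|B_ks_k\|+\|s_k\|).\tag{3.4}$$

Thus $\omega_k\le6\tau_k$ for $k\in K$. Condition (2.5) holds by (2.2), and Theorem 2.3 gives

$$\Phi(B_N)+\sum_{k\le N}\theta(\zeta_k)\le CS_N.\tag{3.5}$$

Since $\|g_k-B_k^{-1}g_k\|=\zeta_k\|g_k\|$, we have

$$\|x_k-B_k^{-1}g_k\|\le\|x_k-g_k\|+\zeta_k\|g_k\|.\tag{3.6}$$

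Hence $q_k\le\tau_k+2\zeta_k$ and $\theta(q_k)\le4\tau_k^3+32\theta(\zeta_k)$. This yields

$$\sum_{k\le N}\theta(q_k)\le CS_N.\tag{3.7}$$

For $0<t\le1$ we have $3\ln(q/t)\le\theta(q/t)\le t^{-3}\theta(q)$. Therefore

$$\|x_{N+1}\|\le t^{N+1}\exp(Ct^{-3}S_N)\|x_0\|.\tag{3.8}$$

Take $t=1/4$ and use $S_N\le\Phi(B_0)+(N+1)\tau_0^3$. For small $\delta$ this gives $\|x_{N+1}\|\le C'\delta\,2^{-N-1}$, with $C'$ independent of $N$ and $\delta$. So the first part of (3.3) extends to $k=N+1$.

Consequently (3.4) also holds for $k=N$. Since $\|B_N\|\le C(1+S_N)$ by (3.5), we obtain $\omega_N\le C\tau_N(1+S_N)$. This is at most $\bar\omega$ by (3.2), and the induction is complete.

By (1.3) and monotonicity, $(k+1)\epsilon_k^4$ is bounded. Hence $S_N=O((N+1)^{1/4})$, and (3.8) with $t=(N+1)^{-1/4}$ gives (3.1). Under (1.4) the sequence $\{S_N\}$ is bounded, and the remaining claims follow from (3.5) and (3.7). $\square$

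We turn to line searches. Consider an infinite sequence $x_{k+1}=x_k+\alpha_kd_k$, where $d_k=-B_k^{-1}g_k$, $\alpha_k>0$ and $B_k$ is SPD. As in [13], a second estimate $\bar g_{k+1}$ of $\nabla f(x_{k+1})$ may be used to form $y_k=\bar g_{k+1}-g_k$.

**Assumption 3.2**

(i) $x_k\to x^*$, $x_k\ne x^*$, and $\{q_k\}$ is bounded. For large $k$, $B_{k+1}=U(B_k,s_k,y_k)$.

(ii) There is a $\rho>0$ such that, for large $k$, $\alpha_k=1$ whenever $\|x_k+d_k-x^*\|\le\rho\|x_k-x^*\|$.

(iii) For an SPD matrix $A$, the quotients

$$\frac{\|g_k-A(x_k-x^*)\|}{\|x_k-x^*\|},\qquad\frac{\|\bar g_{k+1}-A(x_{k+1}-x^*)\|}{\|x_{k+1}-x^*\|},\qquad\frac{\|y_k-As_k\|}{\|s_k\|}$$

are $O(\tau_k)$, where $\tau_k=\epsilon_k+\big|\ln\|x_k-x^*\|\big|^{-\gamma}$ and $\gamma>1/3$. Here $\epsilon_k\ge0$ satisfies (1.4) but need not be monotone.

**Theorem 3.2.** *Under Assumption 3.2, $\alpha_k=1$ for large $k$, the sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\sum q_k^3<\infty$.*

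*Proof.* Normalize, and discard finitely many indices. Since $\tau_k\to0$, (3.6) and (ii) let us choose $\zeta_*$ so that $\zeta_k\le\zeta_*$ implies $\alpha_k=1$ and $q_k\le1/2$.

For such $k$ we have $r_k=-\bar g_{k+1}$, while $B_{k+1}s_{k+1}$ is parallel to $g_{k+1}$. By (iii), Theorem 2.3 therefore applies with $\omega_k=C(\tau_k+\tau_{k+1})$.

As $\omega_k\to0$, (2.6) shows that only $o(N)$ indices $k\le N$ have $\zeta_k>\zeta_*$. Because $\{q_k\}$ is bounded, $\|x_N\|\le2^{-N+o(N)}$. Hence $\tau_k=\epsilon_k+O(k^{-\gamma})$ and $\sum\omega_k^3<\infty$.

A second use of (2.6) now bounds $\Phi(B_k)$ and gives $\sum\zeta_k^3<\infty$. So $\alpha_k=1$ eventually, and (3.6) finishes the proof. $\square$

The method of [13] takes $\alpha_k=1$ if $\|F(x_k+d_k)\|\le\rho_0\|F_k\|$. Otherwise it backtracks, in a way that keeps $f(x_{k+1})/f(x_k)$ bounded. It updates the matrix when $y_k^Ts_k\ge\mu\|F_k\|\|s_k\|^2$. The vectors $g_k$ and $\bar g_{k+1}$ are forward-difference gradients of (1.1), with intervals $\alpha_{k-1}\|F_k\|^2$ and $\alpha_{k-1}\|F_{k+1}\|^2$.

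**Corollary 3.3.** *Replace these intervals by $\alpha_{k-1}\epsilon_k\|F_k\|$ and $\alpha_{k-1}\epsilon_k\|F_{k+1}\|$, where $\epsilon_k>0$ satisfies (1.4). Assume, as in [13], that the iterates converge to a root $x^*$ with $J(x^*)$ nonsingular, and that $\nabla^2f$ is Lipschitz near $x^*$. Then the convergence is finite or Q-superlinear.*

*Proof.* With interval $t$, the error in the $i$-th difference quotient at $x$ is

$$t\int_0^1(1-\sigma)\,\partial_{ii}f(x+\sigma te_i)\,d\sigma .$$

This expression is $O(t)$. Its Lipschitz constant is $O(1)$ in $t$ and $O(t)$ in $x$. Since $\|F\|$ is Lipschitz, the errors in $g_k$ and $\bar g_{k+1}$ differ by $O(\epsilon_k\|s_k\|)$.

The quantities $\|F(x)\|$ and $\|x-x^*\|$ are comparable near $x^*$. Hence $\{q_k\}$ is bounded, and Assumption 3.2(ii) and (iii) hold. By (iii) and $F_k\to0$, the update is eventually never skipped. Theorem 3.2 applies. $\square$

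For exact gradients, Theorem 3.2 weakens the smoothness needed for a Q-superlinear rate. Below, a *Wolfe search* uses the weak or strong Wolfe conditions with $0<c_1<1/2$ and $c_1<c_2<1$, and takes the unit step whenever that step satisfies them.

**Corollary 3.4.** *Let $f$ be $C^2$ near a minimizer $x^*$ with SPD Hessian $A$, and let*

$$\|\nabla^2f(x)-A\|=O\big(\big|\ln\|x-x^*\|\big|^{-\gamma}\big)\quad\text{as }x\to x^*.\tag{3.9}$$

*If $\gamma>1/3$, then every infinite BFGS run with exact gradients and a Wolfe search that converges to $x^*$ does so Q-superlinearly.*

*Proof.* Descent bounds $\{q_k\}$, and (3.9) then gives Assumption 3.2(iii) with $\epsilon_k=0$. Suppose that $\|x_k+d_k\|\le\rho\|x_k\|$ in normalized coordinates. Taylor expansion gives

$$\frac{f(x_k+d_k)-f(x_k)}{g_k^Td_k}=\frac12+O(\rho)+o(1),\qquad\frac{\nabla f(x_k+d_k)^Td_k}{g_k^Td_k}=O(\rho).$$

Thus (ii) holds for small $\rho$, and Theorem 3.2 applies. $\square$

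## 4 Necessity of the Conditions

The examples are built in $R^2$ with $A=I$. We first prescribe the gradients and attach the points $x_k$ afterwards.

A *state* is a pair $(B,g)$ with $B$ SPD and $g\ne0$. Its step is $s=-B^{-1}g$. A choice of $y$ with $y^Ts>0$ leads to the matrix $U(B,s,y)$ and the gradient $g_+=y-Bs$. These rules commute with rotations and with a common scaling of the vectors. A transition is an *$\eta$-step* if

$$\|y-s\|\le4\eta\|g\|,\qquad\frac{\eta^6}{\|B\|}\le\frac{\|g_+\|}{\|g\|}\le2\eta.\tag{4.1}$$

A state has *type $\lambda$* if $B$ has eigenvalues $1$ and $\lambda$, and $Bg=g$.

In Lemmas 4.1–4.3, $\eta>0$ is smaller than a suitable absolute constant. All $O$-constants in them are absolute, and in particular independent of $\lambda$. The first lemma creates a small error in the matrix.

**Lemma 4.1.** *From any state with $B=I$, two $\eta$-steps lead to a matrix with eigenvalues $1$ and $\lambda\in[1+\eta/3,1+\eta]$.*

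*Proof.* Take $s_0=e_1$ and $g_1=\eta(-1,1)^T$. Then

$$B_1=I+\eta\begin{pmatrix}-1&1\\1&0\end{pmatrix}+O(\eta^2),\qquad\det B_1=1-\eta,\qquad s_1=\eta(1,-1)^T+O(\eta^2).$$

Take $y_1=s_1$. Then $g_2=\eta^2(2,-1)^T+O(\eta^3)$ and $B_2s_1=s_1$. By (2.1),

$$\det B_2=\frac{1-\eta}{1-\frac32\eta+O(\eta^2)}=1+\frac\eta2+O(\eta^2).$$

Both transitions satisfy (4.1). $\square$

The next lemma shows that the cubic terms in Theorem 2.3 can accumulate.

**Lemma 4.2.** *Let $B$ have eigenvalues $1$ and $\lambda\ge1+\eta/3$, and let the current step satisfy $\|Bs-s\|\le\eta\|s\|$. Then three $\eta$-steps lead to a state of type $\Lambda=\lambda+\eta^3+O(\eta^5)$.*

*Proof.* Take $B=\operatorname{diag}(1,\lambda)$ and $\|s\|=1$. Put

$$t=\eta/\lambda,\qquad\kappa=\eta^5/\lambda,\qquad\bar s=(\sqrt{1-t^2},\,t)^T.$$

Then $\|B\bar s-\bar s\|\le\eta$.

*First step.* Choose $g_+=-\kappa B\bar s$. This is an $\eta$-step. The new matrix is $B'=B+O(\kappa)$, and $B'^{-1}=B^{-1}+O(\kappa)$. Rescale so that the new step $s'$ is a unit vector. Then

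$$s'=\bar s+O(\kappa),\qquad B's'=B\bar s+O(\kappa).$$

*Second step.* Let $p=(-t,\sqrt{1-t^2})^T+O(\kappa)$ be the unit vector orthogonal to $s'$, and put $D=B'+\eta^3pp^T$. Then

$$D_{11}=1+O(\eta^5),\qquad D_{22}=\lambda+\eta^3+O(\eta^5),\qquad D_{12}=O(\eta^4/\lambda).$$

Since $D_{22}-D_{11}\ge\eta/3$, the eigenvalues of $D$ are $\nu=1+O(\eta^5)$ and $\Lambda=\lambda+\eta^3+O(\eta^5)$. A unit eigenvector for $\nu$ is $u=e_1+O(\eta^3/\lambda)$. Consequently

$$p^Tu=-t(1+O(\eta^2)),\qquad a:=p^TB'^{-1}p=\lambda^{-1}(1+O(\eta^2)).$$

Define $\mu$ and $B''$ by

$$\frac1\mu=\frac1\nu+\frac{\eta^3a^2}{(1+\eta^3a)(p^Tu)^2}=1+\eta+O(\eta^3),\qquad B''=D-(\nu-\mu)uu^T.$$

The Sherman–Morrison formula gives $p^TD^{-1}p=a/(1+\eta^3a)$. The choice of $\mu$ then gives $p^TB''^{-1}p=a$.

Choose $y=B''s'$. The matrices $U(B',s',y)$ and $B''$ agree on $s'$, so they differ by a multiple of $pp^T$. By (2.1), the quadratic forms of their inverses both equal $a$ at $p$. The multiple is therefore zero, and the new matrix is $B''$.

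Since $Ds'=B's'$, the new gradient is

$$y-B's'=-(\nu-\mu)(u^Ts')u.$$

Its norm is $\eta+O(\eta^2)$, and $\|y-s'\|\le2\eta+O(\eta^2)$. So this is an $\eta$-step.

*Third step.* The step $s''$ is parallel to the eigenvector $u$ of $B''$. Choose $y=s''$. The update replaces the eigenvalue $\mu$ by $1$ and keeps $\Lambda$. The new gradient is $(1-\mu)s''$, and the gradient ratio is $1/\mu-1=\eta+O(\eta^3)$. This is an $\eta$-step ending in a state of type $\Lambda$. $\square$

The accumulated error can be turned into one slow step.

**Lemma 4.3.** *From a state of type $\lambda\ge1+\eta$, an $\eta$-step followed by a step with $y=s$ leads to the matrix $I$. The second step multiplies the gradient by $1-1/\lambda'$, where $\lambda<\lambda'<\lambda+2\eta$.*

*Proof.* Take $B=\operatorname{diag}(1,\lambda)$ and $s=e_1$. By continuity there is a $\xi\in(0,1)$ with

$$\xi\Big(\lambda-1+\frac{\eta^2}{1+\eta\xi}\Big)=\eta .$$

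Choose $g_+=\eta(\xi,1)^T$. This is an $\eta$-step, and

$$B_+=\begin{pmatrix}1+\eta\xi&\eta\\ \eta&\lambda+\eta^2/(1+\eta\xi)\end{pmatrix}.$$

The equation for $\xi$ says that $g_+$ is an eigenvector of $B_+$ with eigenvalue

$$\lambda'=\lambda+\eta\xi+\frac{\eta^2}{1+\eta\xi}.$$

The trace is $1+\lambda'$, so the other eigenvalue is $1$. The next step is $-g_+/\lambda'$, and the choice $y=s$ for it has the stated effect. $\square$

**Remark 4.1** The first of these two steps raises one eigenvalue by more than $\eta^2/2$ and leaves the other equal to $1$. A single update can thus cause second-order damage. This is why the proof of Theorem 2.3 has to look at the following step.

The last lemma keeps the iterates away from the solution. It concerns Algorithm 2.1 for $f(x)=\frac12\|x\|^2$ in $R^2$. Let $\ell_k$ be the distance from the origin to the line through $x_k$ and $x_{k+1}$. A well-defined run, constructed up to $g_k$, is *trapped at $k$* if

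$$\|g_k-x_{k+1}\|<\delta\epsilon_{k+3}\ell_k.\tag{4.2}$$

**Lemma 4.4.** *A run trapped at $k$ can be continued so that it is trapped at $k+3$, with $\ell_{k+3}$ arbitrarily close to $\ell_k$ and $\|x_{k+2}\|$ arbitrarily large.*

*Proof.* Renumber so that $k=0$, and write $H_j=B_j^{-1}$. Choose orthonormal coordinates in which $s_0=\|s_0\|e_1$ and the second coordinate of $x_1$ is $\ell=\ell_0>0$. Put

$$G=-e_1^Tg_0>0,\qquad m=e_2^TH_0e_2>0,\qquad a=e_1^T(x_1-g_0).$$

By (4.2), $|a|<\delta\epsilon_3\ell$. Fix $b\ne0$ with $|a-2b|<\delta\epsilon_6\ell$. Then also $|a-b|<\delta\epsilon_3\ell$.

Fix $\beta>0$ so small that $g_1=g_0+\beta(t,1)^T$ satisfies $\|g_1-x_1\|<\delta\epsilon_3\ell$ for all $t\in(0,1)$. This $g_1$ obeys (1.2), and $y_0^Ts_0>0$. We now let $t\to0$ with all other choices fixed. By (2.1),

$$H_1=m\begin{pmatrix}-1/t\\1\end{pmatrix}\begin{pmatrix}-1/t\\1\end{pmatrix}^T+\frac{\|s_0\|}{\beta t}e_1e_1^T .$$

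Hence $\det H_1=O(1/t)$ and $s_1=mGt^{-2}e_1+O(1/t)$. In particular, $\|x_2\|\to\infty$.

Choose $g_2=g_1+s_1$. It obeys (1.2) for small $t$, because $g_2-x_2=g_1-x_1$. Now $H_2s_1=s_1$ and

$$\det H_2=\det H_1\,\frac{-g_1^Ts_1}{\|s_1\|^2}=O(t).$$

Therefore $H_2\to e_1e_1^T$. Since $s_2=-s_1-H_2g_1$, we obtain $x_3=x_1-H_2g_1\to(a,\ell)^T$.

Choose $g_3=(b,\ell)^T$, which obeys (1.2) for small $t$. Both $s_2/\|s_2\|$ and $y_2/\|s_2\|$ tend to $-e_1$. So $y_2^Ts_2>0$, and (2.1) gives $H_3\to e_1e_1^T$. Finally,

$$s_3\to-be_1\ne0,\qquad\ell_3\to\ell,\qquad g_3-x_4\to(2b-a)e_1.$$

For small $t$ the run is therefore trapped at $3$. $\square$

**Theorem 4.5.** *Let $n\ge2$ and $f(x)=\frac12(x-x^*)^TA(x-x^*)$ with $A$ SPD. Let $B_0=A$, and let $x_0\ne x^*$ and $\delta>0$ be arbitrary.*

*(i) If (1.4) fails, Algorithm 2.1 has an infinite well-defined run with $x_k\to x^*$ and $\limsup q_k>0$.*

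*(ii) If (1.3) fails, Algorithm 2.1 has an infinite well-defined run with*

$$\inf_k\|x_k-x^*\|>0,\qquad\sup_k\|x_k-x^*\|=\infty .$$

*Proof.* Normalize $A=I$ and $x^*=0$, reducing $\delta$ if necessary. It is enough to find one run in $R^2$. Such a run can be scaled and placed in a plane so that it starts at $x_0$, and the matrices then remain the identity on the orthogonal complement.

Fix a small $\eta_*>0$. We use three kinds of blocks:

- A *starting block* is Lemma 4.1 followed by Lemma 4.2, and has five steps.
- A *growth block* is Lemma 4.2, and has three steps.
- A *release block* is Lemma 4.3, and has two steps.

A block beginning at index $k$ uses $\eta=\eta_*\epsilon_{k+4}$. Thus $\eta\le\eta_*\epsilon_j$ at each of its steps $j$. Since $\eta$ never increases, a starting block can be followed by any number of growth blocks.

Each starting or growth block raises $\lambda$ by at least $\eta^3/2$. If a starting block and the growth blocks after it cover the indices $k_0,\dots,N-1$, the state at $N$ therefore has type

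$$\lambda\ge1+\frac{\eta_*^3}{10}\sum_{j=k_0+4}^{N+3}\epsilon_j^3.\tag{4.3}$$

(i) Fix $\lambda_*\in(1,2]$ and take $\eta_*\le\lambda_*-1$. Use a starting block, then growth blocks until $\lambda\ge\lambda_*$, and then a release block. By (4.3) this takes finitely many steps. The matrix is again $I$, so the procedure can be repeated forever.

Each release contains a step with gradient ratio $1-1/\lambda_*+O(\eta_*)$. For small $\eta_*$, all steps satisfy

$$\|y_j-s_j\|\le4\eta_*\epsilon_j\|g_j\|,\qquad\|g_{j+1}\|\le\tfrac23\|g_j\|.\tag{4.4}$$

Define

$$E_k=-\sum_{j\ge k}(y_j-s_j),\qquad x_k=g_k-E_k.$$

Then $x_{k+1}-x_k=s_k$, and (4.4) gives $\|E_k\|\le12\eta_*\epsilon_k\|g_k\|$. For small $\eta_*$ this implies (1.2). The iterates tend to zero, and $q_k=1-1/\lambda_*+O(\eta_*)$ infinitely often.

(ii) Use one starting block and then growth blocks only. Choose $k$ with $\epsilon_k\sum_{j\le k}\epsilon_j^3$ very large, and stop at a block boundary $N\in\{k-3,k-2,k-1\}$. By (4.3),

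$$\lambda\epsilon_{N+1}\ge\frac{\eta_*^3}{10}\Big(\epsilon_k\sum_{j\le k}\epsilon_j^3-4\Big).$$

We may therefore assume that $\lambda\delta\epsilon_{N+1}\ge2$.

In coordinates with $B_N=\operatorname{diag}(1,\lambda)$, choose $g_{N+1}=-\kappa(1,\lambda)^T$. As $\kappa\to0^+$, we have $y_N^Ts_N>0$ and $s_{N+1}=\kappa\big((1,1)^T+o(1)\big)$. For $k\le N+1$ define

$$E_k=s_{N+1}-\sum_{j=k}^{N}(y_j-s_j),\qquad x_k=g_k-E_k.$$

Again $x_{k+1}-x_k=s_k$ for $k\le N$. For these $k$ we have $\|E_k\|\le12\eta_*\epsilon_k\|g_k\|+O(\kappa)$, so (1.2) holds when $\eta_*$ and then $\kappa$ are small. It also holds at $N+1$, because $\|E_{N+1}\|/\|x_{N+1}\|\le2/\lambda$ for small $\kappa$.

The next iterate is $x_{N+2}=g_{N+1}$. This vector is not parallel to $s_{N+1}$, so $\ell_{N+1}>0$ and the run is trapped at $N+1$. Apply Lemma 4.4 repeatedly. At each trapped index $k$, keep $\ell_k>\ell_{N+1}/2$ and make $\|x_{k+2}\|\ge k$. Since $\|x_k\|$ and $\|x_{k+1}\|$ are at least $\ell_k$, the claim follows. $\square$

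Theorems 3.1 and 4.5 together prove the two equivalences stated in Section 1.

**Remark 4.2** For quadratic $f$, a one-sided difference with interval $t_i$ has error exactly $t_iA_{ii}/2$ in coordinate $i$. For linear $F$, the errors in Theorem 4.5 are therefore produced by one-sided differences with signed, coordinate-dependent intervals of size $O(\delta\epsilon_k\|F_k\|)$. A zero interval is read here as the exact derivative. We do not claim that (1.4) is necessary for the particular common interval of Corollary 3.3.

The errors in part (i) can also be built into the objective. We do this by the standard device of interpolation with bump functions, which is used for a different BFGS example in [10].

**Corollary 4.6.** *For every $n\ge2$ and every Wolfe search, there is a strongly convex $C^2$ function satisfying (3.9) with $\gamma=1/3$ on which a BFGS run with exact gradients and $B_0=\nabla^2f(x^*)$ converges, but not Q-superlinearly.*

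*Proof.* Take the run of Theorem 4.5(i) with $A=I$, $x^*=0$, $\|x_0\|=1/2$, $1-1/\lambda_*<c_2$ and

$$\epsilon_k=\big((k+3)\ln(k+3)\big)^{-1/3}.$$

For small $\eta_*$ we have $q_k\le3/4$, and the eigenvalues of every $B_k$ lie in $[1/2,3]$. The lower bound in (4.1) gives $|\ln\|x_k\||=O((k+3)\ln(k+3))$. Hence $\epsilon_k=O(|\ln\|x_k\||^{-1/3})$.

Let $\phi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/10$. Put

$$f(x)=\tfrac12\|x\|^2+\sum_k\phi\Big(\frac{x-x_k}{\|x_k\|}\Big)E_k^T(x-x_k).$$

The supports are disjoint and accumulate only at $0$. On the $k$-th support, $\nabla^2f-I=O(\eta_*\epsilon_k)$. So $f$ is $C^2$, is strongly convex for small $\eta_*$, and satisfies (3.9) with $\gamma=1/3$.

Moreover, $\nabla f(x_k)=g_k$ and $f(x_k)=\frac12\|x_k\|^2$. The number $\sigma_k=g_{k+1}^Ts_k/g_k^Ts_k$ is either $O(\eta_*)$ or $1-1/\lambda_*+O(\eta_*)$, and

$$\frac{f(x_{k+1})-f(x_k)}{g_k^Ts_k}=\frac{1+\sigma_k}{2}+O(\eta_*).$$

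For small $\eta_*$, every unit step therefore satisfies the strong Wolfe conditions. Thus BFGS on $f$ reproduces the run, and $\limsup q_k>0$. $\square$

## 5 Conclusions

For unit-step BFGS in dimension at least two, with arbitrary gradient errors below nonincreasing relative tolerances, condition (1.3) characterizes guaranteed local convergence and condition (1.4) characterizes a guaranteed Q-superlinear rate. With tolerances $\delta(k+1)^{-p}$, small $\delta$ and a nearby starting point, there are three regimes:

- For $p>1/3$, every infinite run converges Q-superlinearly.
- For $1/4\le p\le1/3$, every infinite run converges R-superlinearly, but the Q-superlinear rate can be lost.
- For $0\le p<1/4$, the iterates can stay bounded away from the solution.

The same cubic estimate permits longer difference intervals in the method of [13]. Together with the examples, it identifies $1/3$ as the critical exponent for a logarithmic modulus of continuity of the Hessian.

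The examples are worst-case constructions in exact arithmetic, and the nonconvergent one relies on unit steps. We have not determined what replaces (1.3) when a line search is imposed, or what the thresholds are for random errors.

## References

[1] C. G. Broyden, J. E. Dennis and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* 12 (1973) 223–245.

[2] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989) 727–739.

[3] T. D. Choi and C. T. Kelley, Superlinear convergence and implicit filtering, *SIAM J. Optim.* 10 (2000) 1149–1162.

[4] R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* 19 (1982) 400–408.

[5] J. E. Dennis and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* 28 (1974) 549–560.

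[6] J. E. Dennis and H. F. Walker, Inaccuracy in quasi-Newton methods: local improvement theorems, *Math. Programming Stud.* 22 (1984) 70–85.

[7] R. Fletcher, A new approach to variable metric algorithms, *Comput. J.* 13 (1970) 317–322.

[8] A. Griewank, The global convergence of partitioned BFGS on problems with convex decompositions and Lipschitzian gradients, *Math. Program.* 50 (1991) 141–175.

[9] J. Kumada, N. Marumo and A. Takeda, Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence, arXiv:2612.45875.

[10] B. Liu, C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596.

[11] A. Rodomanov and Y. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, *J. Optim. Theory Appl.* 188 (2021) 744–769.

[12] Y. Xie, R. H. Byrd and J. Nocedal, Analysis of the BFGS method with errors, *SIAM J. Optim.* 30 (2020) 182–209.

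[13] W. Zhou and L. Zhang, A BFGS method using inexact gradient for general nonlinear equations, *Pacific J. Optim.* 21 (2025) 89–106.
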